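# What It Costs to Learn Before the Question: Order $m$ Bits for Beliefs of Dimension $m$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system that compresses its evidence before learning its task must use one memory for every purpose. A system that is told the task first can design a separate memory for each. We compare their worst-task regrets over all finite decision problems with losses in $[0,1]$. If the posterior beliefs lie in an $m$-dimensional affine space, one deterministic statistic with $b+Cm$ bits has worst-task regret no larger than that of the best task-specific $b$-bit codes. The constant $C$ is absolute. The result holds for each experiment separately and at every budget, with no density, smoothness, or high-resolution assumption. The order is optimal: some experiments require $(\tfrac12-o(1))m$ additional bits. For general experiments, the same comparison holds up to four times the error of an $m$-dimensional approximation to the posterior. The proof constructs the common memory and a hardest task together, from an entropic transport problem in which each belief has its own temperature. At constant temperature, the construction determines the future-task information curve for all bounded tasks within $6m$ bits, again for beliefs of dimension $m$.

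## 1. Preparing for the hardest question

Records are often reduced long before anyone decides what to do with them. A hospital files a summary of a scan, a sensor keeps a short log, and a forecaster publishes one of a few ratings. Later users bring their own actions and stakes. Each would have kept different distinctions if the reduction had been left to them.

Soltanalian [1] measures the resulting loss by excess Bayes risk relative to the full evidence. That work determines when a finite memory can serve all later decisions, and computes its size in several structured models. It leaves a basic comparison open. How much of the required memory is due to the difficulty of the decisions, and how much is due to not knowing which decision will come?

### 1.1 The central comparison

Fix a budget of $b$ bits. If the task is announced first, the encoder can select the best $2^b$ actions and record which one to take. The hardest task then produces some regret $V(2^b)$. No common $b$-bit memory can have a smaller worst-task regret.

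A common memory might do much worse. Once it is fixed, an adversary can design a menu around the distinctions that it discarded. These menus form an infinite-dimensional family even when the world has only two states.

We show that this advantage is worth at most a constant number of bits per dimension of the posterior, and that it can be worth that much. The overhead does not grow with the budget, the accuracy, or the size of the evidence. The comparison is also made *within one experiment*. Beliefs may concentrate on clusters, curves, fractals, or rare events at many scales. Whenever such structure makes all tasks individually cheap, it makes them jointly cheap.

The benchmark has to be a worst-task regret. A task with at most $2^b$ actions has zero regret under its own code, so a task-by-task guarantee would require a memory that answers all such tasks perfectly.

### 1.2 Relation to information and decision theory

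Blackwell [2] and Le Cam [3] compare experiments through all the decisions they support; see [4]. De Heide [5] states the exact case as a question of reduction before the target is known, where the answer is sufficiency. Hayashi and Tan [6] find the asymptotic size of approximately sufficient statistics in regular parametric families.

Quantization rates for one fixed criterion are well studied. Examples are mutual information [7] and smooth Bregman divergences [8]. Lemaire, Montes, and Pagès [9] bound the error of scalar quantizers on convex Lipschitz functions.

Two results are closest in purpose. For a binary target with uniformly distributed success probability, [1, Section 7.1] shows that shared randomness is asymptotically worth a factor $\sqrt3$ in the number of memory states. Harbuzova, Ordentlich, and Polyanskiy [10] show that one codebook for a Gaussian source serves all quadratic distortions at a cost of at most $0.11$ bit per dimension. Their encoder knows the distortion. Here the encoder does not know the task, the law of the posterior is arbitrary, and all bounded losses are admitted.

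The proof draws on several established ideas. It starts from entropic optimal transport [11] and its conditional-mean identity [12]. Point-dependent temperatures appear in [13]; we pair them with a temperature-weighted marginal constraint. Our converses adapt the dual bound of rate–distortion theory [14]. The finite construction uses symmetric cores in the manner of Macbeath coverings [15], and positive Gaussian features [16, 17].

## 2. Evidence, memory, and two orders of choice

Let $\Theta$ and $Y$ be standard Borel random variables with a known joint law. A *task* $T$ has a finite action set and measurable losses $\ell(a,\theta)\in[0,1]$. The number of actions is unrestricted. For a variable $U$ generated from $Y$, put

$$
b_U(T)=\mathbb E\min_a\mathbb E[\ell(a,\Theta)\mid U],\qquad
\Delta_T(U)=b_U(T)-b_Y(T),\qquad
\Delta(U)=\sup_T\Delta_T(U).
$$

A *$K$-state code* is the output of a possibly randomized channel from $Y$ with at most $K$ values. A *statistic* is a deterministic code.

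**Definition (Task first and memory first).** Set

$$
V(K)=\sup_T\ \inf_{K\text{-state codes }A}\Delta_T(A),\qquad
\overline V(K)=\inf_{K\text{-state statistics }A}\ \sup_T\Delta_T(A).
$$

Clearly $V(K)\le\overline V(K)$. Conditioning on the seed shows that $V(K)$ also bounds from below the worst-task regret of every $K$-message code with independent shared randomness.

Let $\Pi=\mathcal L(\Theta\mid Y)$ be the posterior. Give signed measures of total mass zero the norm $\|x\|=\sup_B|x(B)|$. The experiment has *rank at most $m$* if $\Pi-P_\Theta$ lies almost surely in a linear space of dimension at most $m$. A world with $k$ states has rank at most $k-1$. Infinite worlds can also have finite rank.

For a general experiment, define the width

$$
d_m=\inf_X\mathbb E\|\Pi-P_\Theta-X\|,
$$

where $X=X(Y)$ takes values in the unit ball of a space of zero-mass measures of dimension at most $m$. If $P_{\Theta,Y}\ll P_\Theta\otimes P_Y$, then $d_m\to0$, by martingale convergence for the posterior density. This is the case of zero singular mass in [1, Section 4.2].

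Throughout, $C$ denotes an absolute constant that may change between occurrences.

## 3. The price of not knowing the question

**Theorem 1 (One memory matches the hardest known task).** For every experiment of rank at most $m$, where $m\ge1$, and every $K\ge1$, there is a statistic $A$ with at most $2^{Cm}K$ values such that

$$
\boxed{\ \sup_T\Delta_T(A)\le V(K).\ }
$$

For an arbitrary experiment and all $m,K\ge1$,

$$
\overline V(2^{Cm}K)\le V(K)+4d_m.
$$

In rank $m$, advance knowledge of the task, shared randomness, and private randomization are therefore together worth at most $Cm$ bits under the worst-task criterion. The linear order cannot be reduced, even if the regret is allowed to increase by a factor less than two.

**Theorem 2 (Linearly many bits are necessary).** Let $1\le\lambda<2$ and $0<c<\frac12\log_2(2/\lambda)$. For every sufficiently large $m$, there are an experiment of rank $m$ and an integer $K$ such that every code $A$ with at most $2^{cm}K$ states has

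$$
\Delta(A)>\lambda V(K).
$$

The beliefs in this example lie on a sphere. A known task loses only because averaging moves beliefs inward. A task chosen after the memory can also exploit the gaps between the finitely many retained beliefs. At high resolution this doubles the regret. Appendix D gives the proof.

The common memory can be made to satisfy two further requirements. First, it can serve an unknown prior. For hypotheses $P_1,\dots,P_k$ on the evidence space, the Le Cam deficiency of a statistic is the least worst-hypothesis total variation error with which $Y$ can be simulated from it. Let $\delta(K)$ be its infimum over $K$-valued statistics.

**Corollary 3 (All priors at once).** For every experiment with $k$ hypotheses, with $V$ computed under the uniform prior,

$$
\delta(2^{Ck}K)\le V(K)\le\delta(K).
$$

Second, memory can be reduced repeatedly without returning to the evidence. The overhead does not accumulate.

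**Corollary 4 (Forgetting in stages).** For every experiment of rank at most $m$ and every integer $B\ge0$, there are statistics $A_0,\dots,A_B$, each a function of the next, such that $A_b$ has at most $2^{b+Cm}$ values and $\Delta(A_b)\le V(2^b)$.

Both corollaries are proved in Appendix C.

## 4. Decisions as convex functions

Let $X$ be a bounded random vector in $\mathbb R^m$. For a convex function $f$, define the Jensen gap

$$
G_f(U)=\mathbb Ef(X)-\mathbb Ef(\mathbb E[X\mid U]).
$$

For a compact convex set $Q$, let $\mathcal F_Q$ be the class of convex functions $f:\mathbb R^m\to\mathbb R$ whose subgradients lie in $Q$. These are the value functions of menus with payoff vectors in $Q$ and arbitrary action costs.

Fix a convex body $L$, with volume $|L|$ and outer unit normal $\nu$. Write $h_Q$ for the support function of $Q$, and put

$$
W(K)=\sup_{f\in\mathcal F_L}\ \inf_{K\text{-state codes }A}G_f(A),\qquad
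\omega(Q)=\frac1{m|L|}\int_{\partial L}h_Q(\nu)\,dS.
$$

The divergence theorem gives $\omega(L)=1$.

**Theorem 5 (Geometric form).** For every bounded $X$, convex body $L\subset\mathbb R^m$, integer $K\ge1$, and real $s\ge1$, there is a function $A$ of $X$ with at most $2^{Csm}K$ values such that

$$
G_f(A)\le\frac{\omega(Q)}s\,W(K)
\qquad\text{for every compact convex }Q\text{ and every }f\in\mathcal F_Q.
\tag{1}
$$

This statement also applies to experiments of infinite rank when payoffs are affine in $m$ bounded features of the world. One takes $X$ to be the posterior mean of the features.

*Proof of Theorem 1 from Theorem 5.* Let $X=X(Y)$ lie in the unit ball of a space $E$ of zero-mass measures with $\dim E\le m$. Put $d=\mathbb E\|\Pi-P_\Theta-X\|$, and let $L$ be the unit ball of $E^*$. If $E=\{0\}$, all gaps below vanish and a constant statistic suffices.

A task defines the function

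$$
f_T(x)=-\min_a\int\ell(a,\cdot)\,d(P_\Theta+x).
$$

It is convex and $1$-Lipschitz on all zero-mass measures. Its restriction to $E$ therefore lies in $\mathcal F_L$, and every $U$ satisfies

$$
|\Delta_T(U)-G_{f_T}(U)|\le2d.
\tag{2}
$$

Conversely, let $f\in\mathcal F_L$ with $f(0)=0$. On the unit ball, $f$ is a uniform limit of maxima of finitely many supporting functions $c+\langle x,z\rangle$, with $z\in L$ and $c\in[-2,0]$. The space $E$ is dominated by one finite measure. By Hahn–Banach, $\langle x,z\rangle=\int\varphi\,dx$ for some measurable $\varphi$ with $|\varphi|\le\frac12$. The payoff $\psi=c+\varphi-\int\varphi\,dP_\Theta$ lies in $[-3,1]$, so $(1-\psi)/4$ is an admissible loss. Thus $(f-1)/4$ is a uniform limit of functions $f_T$ on the unit ball. With (2), this gives

$$
\sup_{f\in\mathcal F_L}G_f(U)\le4\,[\Delta(U)+2d],\qquad W(K)\le4\,[V(K)+2d].
\tag{3}
$$

Apply Theorem 5 with $s=4$ and $Q=L$. By (2) and (3), the resulting statistic has $\Delta(A)\le W(K)/4+2d\le V(K)+4d$. In rank at most $m$ we may take $d=0$. In general, take the infimum over $X$. ∎

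### 4.1 Why a minimax argument is not enough

The class $\mathcal F_L$ is closed under mixtures, which suggests exchanging the task and the code by minimax. That exchange produces a lottery over codes, and the decoder must know which code was drawn. For general task families, removing this shared seed has unbounded cost even in a fixed dimension.

**Proposition 6 (Unbounded overhead for restricted families).** For every $\varepsilon\in(0,\frac1{10})$ and integer $q\ge2$, there are a finitely supported $X\in\mathbb R^5$ and a convex set $\mathcal G$ of convex functions with the following properties.

1. Each $f\in\mathcal G$ has a code with $\lceil2q^2\ln(1/\varepsilon)\rceil+1$ states and $G_f\le\varepsilon$.
2. Each code with at most $\varepsilon q^3/2$ states has $G_f\ge\frac12-3\varepsilon$ for some $f\in\mathcal G$.

Appendix E gives the construction. Theorem 5 uses more than closure under mixtures: it needs every menu with payoff vectors in $L$ to be admissible.

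## 5. One channel and its hardest task

Rescale $L$, and all sets $Q$ with it, so that $|L|=1$. We first allow the memory to be a random payoff vector $Z\in L$.

**Definition (Balanced channel).** Let $v$ be a smooth convex function on $\mathbb R^m$. Let $u$ and $t>0$ be measurable, with $u$, $t$, and $1/t$ bounded. Put

$$
\pi_x(z)=\exp\frac{\langle x,z\rangle-u(x)-v(z)}{t(x)},\qquad \bar t=\mathbb E\,t(X).
$$

The channel that draws $Z$ from the density $\pi_X$ on $L$ is *balanced* if

$$
\int_L\pi_x(z)\,dz=1\ \text{ for all values }x,\qquad
\mathbb E\,[t(X)\pi_X(z)]=\bar t\ \text{ for all }z\in L.
\tag{4}
$$

One can read $v(z)$ as the price of action $z$. A decision maker with belief $x$ chooses noisily, at temperature $t(x)$. The prices make temperature-weighted demand uniform over $L$.

### 5.1 A balanced channel serves every task

**Lemma 7.** A balanced channel satisfies $G_f(Z)\le m\,\omega(Q)\,\bar t$ for every $f\in\mathcal F_Q$.

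*Proof.* We have $t(x)\nabla\pi_x(z)=(x-\nabla v(z))\pi_x(z)$. Differentiating the second identity in (4) therefore gives

$$
\mathbb E[X\mid Z]=\nabla v(Z).
$$

Choose a measurable subgradient $\sigma(x)\in Q$ of $f$. Convexity, the divergence theorem, and (4) yield

$$
\begin{aligned}
G_f(Z)&\le\mathbb E\langle\sigma(X),X-\nabla v(Z)\rangle
=\mathbb E\Big[t(X)\int_L\langle\sigma(X),\nabla\pi_X(z)\rangle\,dz\Big]\\
&=\int_{\partial L}\mathbb E\big[t(X)\pi_X(z)\langle\sigma(X),\nu(z)\rangle\big]\,dS
\le\bar t\int_{\partial L}h_Q(\nu)\,dS. \qquad\blacksquare
\end{aligned}
$$

### 5.2 Its prices define a hard task

Offer every $z\in L$ at price $v(z)$. The value of this menu and the regret of one action are

$$
f_*(x)=\max_{z\in L}\{\langle x,z\rangle-v(z)\},\qquad
r_x(z)=f_*(x)+v(z)-\langle x,z\rangle.
$$

Then $f_*\in\mathcal F_L$ and $\min_Lr_x=0$. Moreover,

$$
\pi_x=\kappa_x\,e^{-r_x/t(x)},\qquad\kappa_x=\max_L\pi_x.
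$$

For any $U$, let $z_U$ be a measurable choice of optimal action at the belief $\mathbb E[X\mid U]$. The tower property gives

$$
G_{f_*}(U)=\mathbb E\,r_X(z_U).
\tag{5}
$$

**Lemma 8.** If a balanced channel has $\kappa_x=\kappa$ for all $x$, then $W(K)\ge\bar t\,\ln(\kappa/K)$.

*Proof.* For real $w$ and $a$, we have $w\ge a+1-e^{a-w}$. Take $a=\ln(\kappa/K)$ and $w=r_X(z_A)/t(X)$, where $A$ is any $K$-state code. By (5),

$$
G_{f_*}(A)\ge(a+1)\bar t-\frac\kappa K\sum_{j=1}^K\mathbb E\big[t(X)e^{-r_X(z_j)/t(X)}\big].
$$

By (4), each expectation in the sum equals $\bar t/\kappa$, whichever action $z_j$ is used. The right side is therefore $a\bar t$. ∎

The two lemmas bound the common regret and the known-task regret by the same quantity $\bar t$. Temperatures must vary so that the peaks $\kappa_x$ can be made equal.

**Proposition 9 (Equal peaks).** Let $\kappa>1$, and suppose that $X$ has finite support with more than $2\kappa$ points. Then there is a balanced channel with $\kappa_x=\kappa$ for all $x$.

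Appendix A proves this by a fixed-point argument.

### 5.3 From the channel to finitely many states

Rounding $Z$ would introduce an additive error, which could exceed $W(K)$. We instead find a finite code *inside* the channel.

**Proposition 10 (Finite realization).** Suppose that $X$ has finite support and a balanced channel has $\kappa_x=\kappa$ for all $x$. Then there are a code $A$ with at most $C^m\kappa$ states and probability densities $\beta_a$ on $L$ such that

$$
\pi_x\ge\frac1{10}\sum_a\mathbb P(A=a\mid X=x)\,\beta_a\qquad\text{for every }x.
\tag{6}
$$

Consequently $G_f(A)\le10\,G_f(Z)$ for every convex $f$.

Appendix B proves (6). For the consequence, consider an observer who receives $A$ with probability $\frac1{10}$ and $X$ otherwise, according to an independent coin. This observer has gap $G_f(A)/10$. By (6), the observer can simulate $Z$: use $\beta_A$ in the first case and the normalized remainder of $\pi_X$ in the second. Jensen's inequality gives $G_f(Z)\ge G_f(A)/10$.

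*Proof of Theorem 5.* Suppose first that $X$ has finite support, and put $\kappa=e^{10sm}K$. If the support has at most $2\kappa$ points, retain $X$. Otherwise apply Propositions 9 and 10. Lemmas 7 and 8 show that the resulting code, with at most $C^m\kappa$ states, satisfies

$$
G_f(A)\le10m\,\omega(Q)\,\bar t\le\frac{10m\,\omega(Q)}{\ln(\kappa/K)}\,W(K)=\frac{\omega(Q)}s\,W(K).
$$

For general $X$, with law $\mu$, choose finite-valued functions $X_j$ of $X$ that converge to $X$ uniformly. Under a common code, the gaps of $X_j$ and $X$ differ by $o(1)$, uniformly over codes and over each class $\mathcal F_Q$. A code of $X$ induces a code of $X_j$ by conditional averaging. Hence the value $W_j(K)$ for $X_j$ is at most $W(K)+o(1)$.

The codes already constructed have a common bound $N$ on their number of states. Pass to a subsequence along which their encoding probabilities converge weak-star in $L^\infty(\mu)$, with limits $e_1,\dots,e_N$. Each gap is a continuous function of the $(m+1)N$ moments $\int e_a\,d\mu$ and $\int x\,e_a\,d\mu$. The limiting code therefore satisfies (1).

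It remains to remove the randomization. The encoders with these moments form a weak-star compact convex set; choose an extreme point. Suppose that it randomizes on $(m+1)N+1$ disjoint sets of positive measure. Shrink each set so that two fixed labels have probabilities bounded away from zero on it. Transferring probability between these labels gives $(m+1)N+1$ independent perturbations. A nonzero combination of them preserves all moments and is feasible with both signs, contradicting extremality.

Thus the extreme encoder randomizes only on at most $(m+1)N$ atoms of $\mu$. Give each such atom its own label. The resulting function of $X$ has at most $(m+2)N\le2^{Csm}K$ values. It can simulate the previous code, so none of its gaps is larger. ∎

## 6. Future-task information is a transport quantity

The central quantity of [1], for the family of all bounded tasks, is

$$
\mathsf R_{\rm all}(D)=\inf\{I(Y;U):\Delta(U)\le D\}.
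$$

Its definition contains one constraint for every menu. A single transport problem determines it up to an additive term that does not depend on $D$.

Consider an experiment of rank $m\ge1$. Let $X=\Pi-P_\Theta\in E$, with $\dim E=m$, and let $L$ be the unit ball of $E^*$. For $t>0$, couple $X$ with a uniform vector $Z\in L$ so as to maximize

$$
\mathbb E\langle X,Z\rangle-t\,(\ln2)\,I(X;Z),
$$

where information is measured in bits. Let $I_t$ be the mutual information of the optimizer.

**Theorem 11 (The information curve).** For every experiment of rank $m\ge1$ and every $D>0$,

$$
\boxed{\ I_{D/m}-6m\le\mathsf R_{\rm all}(D)\le I_{D/m}.\ }
$$

*Proof.* We use the standard structure theorem for entropic transport with a continuous cost on compact spaces [11]. The optimizer is unique. Its density relative to the product of the marginals is $\exp\{(\langle x,z\rangle-u(x)-v(z))/t\}$, where $u$ and $v$ are continuous and both marginal equations hold pointwise. In particular,

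$$
v(z)=t\ln\mathbb E\,e^{(\langle X,z\rangle-u(X))/t}
$$

is smooth and convex. The optimizer is thus a balanced channel of constant temperature $t$.

Take $t=D/m$. Lemma 7 and (2) give $\Delta(Z)\le D$, which proves the upper bound.

Now let $\Delta(U)\le D$. Then $G_{f_*}(U)\le4D$ by (3). Since $\mathbb E\,\pi_X(z)=1$ for every $z\in L$, the variational formula for relative entropy and (5) give

$$
(\ln2)\,I(X;U)\ge\mathbb E\ln\pi_X(z_U)=\mathbb E\ln\kappa_X-\frac{G_{f_*}(U)}t\ge(\ln2)\,I_t-4m.
$$

The last step uses $\pi_X(Z)\le\kappa_X$. Finally, $I(Y;U)\ge I(X;U)$ and $4/\ln2<6$. ∎

## 7. Consequences and conclusions

For finite-dimensional beliefs and the family of all bounded tasks, the memory needed before the question is known is the memory needed for the hardest known question, plus a term that depends only on the dimension.

| Requirement | Setting | Determined by | Within |
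|---|---|---|---|
| One statistic for all bounded tasks | Rank $m$ | The hardest known task | $O(m)$ bits, with optimal order |
| One statistic for all tasks and priors | $k$ hypotheses | The hardest known task under the uniform prior | $O(k)$ bits |
| Nested statistics for finitely many budgets | Rank $m$ | The hardest known task at each budget | $O(m)$ bits |
| Mutual information for all bounded tasks | Rank $m$ | Entropic transport to uniform payoffs | $6m$ bits |

Thus finding the optimal memory for a particular experiment, up to $O(m)$ bits, reduces to quantizing for one task at a time. Proposition 6 shows that restricted families can behave differently.

Several questions remain. The constant in Theorem 1 is large, and we do not know whether the half bit per dimension in Theorem 2 is the exact price. Theorem 2 gives no lower bound when the regret may double. The construction also assumes a known experiment and uses a fixed-point theorem, so it is not an efficient learning algorithm.

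---

# Supplementary proofs

In Appendices A and B, $X$ has finite support with masses $p_x>0$. We keep the normalization $|L|=1$ and write $t_x=t(x)$.

## A. Existence of equal peaks

### A.1 A concentration bound

Let $r\ge0$ be continuous and convex on $L$, with $r(z_0)=0$ for some $z_0\in L$. Suppose that $\pi=\kappa'e^{-r/t}$ is a probability density on $L$. Since $r((z+z_0)/2)\le r(z)/2$, a change of variables gives

$$
\int_Le^{-r/(2t)}\le2^m\int_Le^{-r/t}.
$$

Markov's inequality bounds the $\pi$-probability of $\{r>6mt\}$ by $2^me^{-3m}<0.1$. Since $\pi\le\kappa'$,

$$
\pi\{r\le6mt\}\ge0.9,\qquad|\{r\le6mt\}|\ge0.9/\kappa'.
\tag{7}
$$

### A.2 A fixed point with a temperature floor

Let $n>2\kappa$ be the support size, and let $R$ bound $|\langle x,z\rangle|$ over the support and $L$. Choose $t_{\max}$ with $e^{4R/t_{\max}}<\kappa$, and fix $0<\epsilon<t_{\max}$.

For $(c,t)\in[-2R,2R]^n\times[\epsilon,t_{\max}]^n$, put $w_x=p_xt_x/\bar t$. Define $v(z)$ as the unique solution of

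$$
\sum_xw_x\pi_x(z)=1,\qquad\pi_x(z)=\exp\frac{\langle x,z\rangle+c_x-v(z)}{t_x}.
\tag{8}
$$

By the implicit function theorem, $v$ is smooth jointly in $z$ and the parameters. It is convex in $z$, because its epigraph is a sublevel set of a sum of exponentials of affine functions. Its gradient is a convex combination of support points. Hence

$$
|\langle x,z\rangle-v(z)+v(0)|\le2R\qquad(z\in L).
$$

Put $\kappa_x=\max_L\pi_x/\int_L\pi_x$, so that $\kappa_x\le e^{4R/t_x}$. Define

$$
c'_x=-t_x\ln\int_L\exp\frac{\langle x,z\rangle-v(z)+v(0)}{t_x}\,dz,
$$

and let $t'_x$ be the projection of $t_x+\kappa_x-\kappa$ onto $[\epsilon,t_{\max}]$. The map $(c,t)\mapsto(c',t')$ is continuous and preserves the box. By Brouwer's theorem it has a fixed point.

At a fixed point, $\int_L\pi_x=e^{-v(0)/t_x}$. Integrating (8) forces $v(0)=0$. Thus each $\pi_x$ is a probability density and the channel is balanced.

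If $\kappa_x>\kappa$, then $t_x=t_{\max}$, which contradicts the choice of $t_{\max}$. If $\kappa_x<\kappa$, then $t_x=\epsilon$. Therefore

$$
\kappa_x\le\kappa,\quad\text{with equality whenever }t_x>\epsilon.
\tag{9}
$$

### A.3 The floor is eventually inactive

Let $\epsilon\downarrow0$. The functions $v$ are uniformly Lipschitz and vanish at zero. Along a subsequence, $t_x\to t_x^0\ge0$ and $r_x\to r_x^0$ uniformly on $L$, for every $x$.

Suppose that $t_x^0=0$. For each $\eta>0$, the set $\{r_x\le6mt_x\}$ eventually lies in $\{r_x^0\le\eta\}$. By (7) and (9), the convex set $\{r_x^0=0\}$ has volume at least $0.9/\kappa$.

For $x\ne x'$, the difference $r_x^0-r_{x'}^0$ is a nonconstant affine function. The two zero sets therefore meet in a null set. Since $n>2\kappa$, not all limiting temperatures can vanish.

Pass to the limit in (4). Terms with $t_x^0=0$ disappear because $\pi_x\le\kappa$. The others eventually have $\kappa_x=\kappa$. Hence

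$$
\sum_{x:\,t_x^0>0}p_xt_x^0\,\kappa\,e^{-r_x^0(z)/t_x^0}
$$

is constant on $L$.

Suppose that some $x_0$ has $t_{x_0}^0=0$. On the nonempty interior of $\{r_{x_0}^0=0\}$, every exponent in this sum is a nonconstant affine function. The sum then has strictly positive Laplacian there, which is a contradiction.

All limiting temperatures are therefore positive. For small $\epsilon$ in the subsequence, (9) gives $\kappa_x=\kappa$ for every $x$. This proves Proposition 9. ∎

## B. Finite realization

Write $M^\circ$ for the polar of a convex body $M\subset\mathbb R^m$. Here *symmetric* means symmetric about the origin. We use three classical facts.

* **Difference bodies** [18]. Every convex body satisfies $|S-S|\le4^m|S|$.
* **Volume products** [19; 20, Chapter 7]. Any two symmetric convex bodies satisfy $|B||B^\circ|\ge C^{-m}|M||M^\circ|$. This combines the Bourgain–Milman and Blaschke–Santaló inequalities.
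* **Milman's ellipsoid** [20, Chapter 7]. Every symmetric convex body has an invertible linear image $M$ such that $M$ and $M^\circ$ can each be covered by $C^m$ Euclidean unit balls.

A kernel has *positive rank at most $N$* if it is a sum of $N$ products $\alpha(x)\beta(z)$ of bounded nonnegative measurable functions. This rank is subadditive under sums and submultiplicative under pointwise products.

### B.1 Exponential kernels have small positive rank

**Lemma 12.** Let $M$ be a symmetric convex body, and let the measurable set $\Omega$ be covered by $N$ translates of $M$. There is a kernel $k$ on $24M^\circ\times\Omega$ of positive rank at most $C^mN$ such that

$$
\tfrac12e^{-m\langle\xi,z\rangle}\le k(\xi,z)\le e^{-m\langle\xi,z\rangle}.
$$

*Proof.* Apply Milman's theorem, transforming $\xi$ dually. Partition $24M^\circ$ into $C^m$ pieces and $\Omega$ into $C^mN$ pieces, each contained in a unit ball. On a product of pieces, recentering both variables changes the kernel only by a function of $\xi$ times a function of $z$. It therefore suffices to approximate $e^{\langle p,q\rangle}$ for $|p|,|q|\le\sqrt m$.

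Let $\gamma$ be the standard Gaussian measure restricted to $\{|g|\le5\sqrt m\}$, and let $G$ be a standard Gaussian vector. For $|w|\le2\sqrt m$,

$$
\int e^{\langle g,w\rangle}\gamma(dg)=e^{|w|^2/2}\,\mathbb P\{|G+w|\le5\sqrt m\}.
$$

The probability is at least $8/9$, by Markov's inequality for $|G|^2$.

By Carathéodory's theorem, some positive measure $\gamma'$ on the same ball has at most $\binom{61m}m\le2^{61m}$ atoms and the same moments as $\gamma$ through degree $60m$. Since $|\langle g,w\rangle|\le10m$, the Taylor remainder of the exponential after that degree is at most $e^{10m}(e/6)^{60m}\le e^{-37m}$. Consequently

$$
\tfrac12e^{|w|^2/2}\le0.9\int e^{\langle g,w\rangle}\gamma'(dg)\le e^{|w|^2/2}.
$$

Taking $w=p+q$ shows that

$$
0.9\int e^{\langle g,p\rangle-|p|^2/2}\,e^{\langle g,q\rangle-|q|^2/2}\,\gamma'(dg)
$$

is the required approximation. ∎

### B.2 Grouping beliefs around symmetric cores

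Fix a balanced channel with common peak $\kappa$. Define

$$
g_x=1+\frac{r_x}{mt_x}\ge1,\qquad S_x(a)=\{z\in L:g_x(z)\le a\}.
$$

These sets are convex. By (7) and $\int_L\pi_x=1$,

$$
\pi_x(S_x(7))\ge0.9,\qquad|S_x(7)|\ge\frac{0.9}\kappa,\qquad|S_x(a)|\le\frac{e^{(a-1)m}}\kappa.
\tag{10}
$$

Every convex body $S$ satisfies $\int_S|S\cap(2c-S)|\,dc=2^{-m}|S|^2$. Hence $S_x(7)$ contains a translate $c_x+M_x$ of a symmetric convex body with $|M_x|\ge0.9\cdot2^{-m}/\kappa$.

Scan the support in order of nondecreasing temperature. Call $x$ a *leader* if $c_x+M_x/2$ is disjoint from the corresponding sets of all earlier leaders. Since $|L|=1$, there are at most $2\cdot4^m\kappa$ leaders. Assign each $x$ to a leader $o$ with $t_o\le t_x$ such that $c_x+M_x/2$ meets $c_o+M_o/2$.

It suffices to construct, for each group, a kernel of positive rank at most $C^m$ that lies below $\pi_x$ and has integral at least $\frac1{10}$ for each member $x$. Indeed, summing over groups gives a minorant $\sum_a\alpha_a(x)\beta_a(z)$ with at most $C^m\kappa$ terms. Discard terms of zero integral and normalize the $\beta_a$ to be probability densities. Decrease the coefficients until $\sum_a\alpha_a(x)=\frac1{10}$. The encoder $\mathbb P(A=a\mid X=x)=10\alpha_a(x)$ then satisfies (6).

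Fix a group. Translate the $z$ coordinates so that $c_o=0$, and write $M=M_o$. All the functions $r_x$ differ from $v$ by affine functions, so

$$
a_x(z):=\frac{r_x(z)-r_o(z)}{mt_x}=a_x(0)+\langle\xi_x,z\rangle,\qquad
g_x=1+\frac{r_o}{mt_x}+a_x.
\tag{11}
$$

Since $r_x\ge0$ and $t_o\le t_x$, we have $a_x\ge-6$ on $M$. Since $S_x(7)$ meets $M/2$, we have $a_x\le6$ at some point of $M/2$. With $h=h_M(\xi_x)$, these facts give $a_x(0)-h\ge-6$ and $a_x(0)-h/2\le6$. Therefore

$$
\xi_x\in24M^\circ,\qquad-6\le a_x(0)\le18,\qquad g_x(0)\le25,\qquad M\subset S_x(49).
\tag{12}
$$

### B.3 Each group occupies a small region

The sets $S_x(7)$ in a group may extend in different directions. We control their union by a packing argument in the polar body.

Put $B_x=S_x(49)-S_x(49)$. For $z\in L$, convexity and (12) give $g_x(z/g_x(z))\le26$. Hence $z\in g_x(z)B_x$, and

$$
|\langle\zeta,z\rangle|\le g_x(z)\qquad(\zeta\in B_x^\circ,\ z\in L).
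\tag{13}
$$

By (10) and the difference-body inequality, $|B_x|\le C^m|M|$. The volume-product inequality then gives $|B_x^\circ|\ge C^{-m}|M^\circ|$. Also $B_x^\circ\subset M^\circ$, so every set $\xi_x+B_x^\circ/2$ lies in $25M^\circ$.

Now scan the group in order of nonincreasing temperature, and greedily select members for which these sets are disjoint. At most $C^m$ members are selected. Every $x$ has a selected $b$ with $t_b\ge t_x$ whose set meets its own. By (11)–(13),

$$
g_b-g_x=\frac{r_o}m\Big(\frac1{t_b}-\frac1{t_x}\Big)+a_b-a_x\le24+\frac{g_b+g_x}2.
$$

Thus $g_b\le3g_x+48$, and $S_x(7)\subset S_b(69)$.

Let $\Omega$ be the union of the sets $S_b(69)$ over the selected $b$. It contains $S_x(7)$ for every member $x$. By (10), $\kappa|\Omega|\le C^m$.

Each $S_b(69)$ is convex and contains $M$. Disjoint translates of $M/2$ centered in it lie in $\frac32S_b(69)$. A maximal such packing shows that $S_b(69)$ is covered by $3^m|S_b(69)|/|M|\le C^m$ translates of $M$. Hence $\Omega$ is covered by $N\le C^m$ translates of $M$.

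Finally, $\Omega$ is star-shaped about zero, and a translate of $M$ meets any line in a segment of $M$-length at most two. It follows that

$$
\Omega\subset2N\,M.
\tag{14}
$$

### B.4 Approximating the two factors

By (11),

$$
\pi_x(z)=\kappa\,e^{-ma_x(0)}\cdot e^{-m\langle\xi_x,z\rangle}\cdot e^{-r_o(z)/t_x}.
$$

Lemma 12 approximates the middle factor on $\Omega$ by $k(\xi_x,z)$. The last factor needs a separate argument, because the temperatures in a group may range over arbitrarily many scales.

On $S_x(7)$, equations (11), (12), and (14) give

$$
r_o/t_x=m(g_x-1-a_x)\le m(12+48N)=:\Lambda\le C^m.
$$

Partition $\Omega$ into $J=\lceil3(\Lambda+1)\kappa|\Omega|\rceil\le C^m$ sets $\Omega_1,\dots,\Omega_J$ of equal volume, ordered by the value of $r_o$, splitting ties arbitrarily. Put $\rho_0=0$ and $\rho_j=\sup_{\Omega_j}r_o$. Then $\rho_{j-1}\le r_o\le\rho_j$ on $\Omega_j$. The kernel

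$$
k'(x,z)=\sum_{j=1}^Je^{-\rho_j/t_x}\mathbf 1_{\Omega_j}(z)
$$

has positive rank at most $J$ and lies below $e^{-r_o(z)/t_x}$.

Call $\Omega_j$ *bad for $x$* if it meets $S_x(7)$ and $\rho_j-\rho_{j-1}>t_x$. A bad set has $\rho_{j-1}\le\Lambda t_x$, so at most $\Lambda+1$ sets are bad for $x$. Since $\pi_x\le\kappa$, their total $\pi_x$-mass is at most $\frac13$. On the rest of $S_x(7)$, we have $k'\ge e^{-1}e^{-r_o/t_x}$.

Consider the product $\kappa e^{-ma_x(0)}k(\xi_x,z)k'(x,z)$, extended by zero outside $\Omega$. It has positive rank at most $C^m$ and lies below $\pi_x$. Its integral is at least

$$
\frac1{2e}\Big(0.9-\frac13\Big)>\frac1{10}.
$$

This proves Proposition 10. ∎

## C. Unknown priors and staged forgetting

### C.1 Proof of Corollary 3

The case $k=1$ is trivial. By Le Cam's randomization criterion [3, 4], the deficiency of a statistic equals the supremum of its regret over all priors and all finite tasks with losses in $[0,1]$. This gives $V(K)\le\delta(K)$.

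For the other inequality, let $X$ be the centered posterior under the uniform prior. It lies in $E=\{x\in\mathbb R^k:\sum_ix_i=0\}$. The dual unit ball $L$ is the orthogonal projection of $[0,1]^k$ onto $E$. For $\nu\in E$,

$$
h_L(\nu)=\sum_i(\nu_i)_+=\sum_i(\nu_i)_-.
$$

A task with prior $w$ and losses $\ell(a,i)$ has the same risks as the uniform-prior problem with losses $kw_i\ell(a,i)$. Its value function belongs to $\mathcal F_Q$, where $Q$ is the projection of $\prod_i[-kw_i,0]$. Thus $h_Q(\nu)=\sum_ikw_i(\nu_i)_-$.

The body $L$ is invariant under coordinate permutations, so $\int_{\partial L}(\nu_i)_-\,dS$ does not depend on $i$. Hence $\omega(Q)=1$ for every prior $w$. Theorem 5 with $s=4$, together with (3), gives one statistic whose regret is at most $V(K)$ for all priors and tasks. ∎

### C.2 Proof of Corollary 4

Take $X=\Pi-P_\Theta$ and $L$ as in Section 4, and write $G(S)=\sup_{f\in\mathcal F_L}G_f(S)$. For a statistic $S$, let $W_S(K)$ be the quantity $W(K)$ computed for the vector $X_S=\mathbb E[X\mid S]$. We claim that

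$$
W_S(K)\le W(K)+G(S).
\tag{15}
$$

Given $f\in\mathcal F_L$ and a $K$-state code $A$ of $X$, let $g\le f$ be the maximum of supporting affine functions at its $K$ conditional means. Then $g\in\mathcal F_L$ and $\mathbb E(f-g)(X)\le G_f(A)$. Encode $X_S$ by the index of the largest of these affine functions. The gap of this code is at most

$$
\mathbb Ef(X_S)-\mathbb Eg(X_S)\le\mathbb E(f-g)(X)+G(S).
$$

This proves (15).

By Theorem 5 with $s=16$, there is a power of two $N$, with $2\le N\le2^{Cm}$, such that $NK$ states achieve gap $W(K)/16$ for every bounded vector and every $K$. In particular, $W(NK)\le W(K)/16$.

Choose $J$ with $N^J\ge2^B$. Apply this result to $X$ with $K=N^J$ to obtain $S_J$. For $j<J$, apply it to $X_{S_{j+1}}$ with $K=N^j$ to obtain $S_j$. Then $S_j$ is a function of $S_{j+1}$ and has at most $N^{j+1}$ values. Gaps add along this chain, so (15) gives

$$
G(S_j)\le\tfrac{17}{16}\,G(S_{j+1})+\tfrac1{16}\,W(N^j).
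$$

Downward induction yields $G(S_j)\le W(N^j)/8$.

Put $A_b=S_j$, where $j$ is least with $N^j\ge2^b$. This statistic has at most $2^bN^2$ values. By (2) and (3), $\Delta(A_b)\le W(2^b)/8\le V(2^b)$. ∎

## D. The linear lower bound

Fix $\lambda$ and $c$ as in Theorem 2. Choose $\eta\in(0,1)$ small, $\lambda'$ slightly larger than $\lambda(1+\eta)$, and $\rho_0<1$ close to one, so that

$$
\tfrac12\log_2\frac{1+\rho_0}{\lambda'}>c.
$$

Define $\rho_1\in(\rho_0,1)$ by $1-\rho_1^2=\lambda'(1-\rho_0)$.

Let $(\Theta,Y)$ have density $1+\eta\langle\theta,y\rangle$ relative to the product of uniform laws on $S^{m-1}$. This experiment has rank $m$. For $y$ in the Euclidean unit ball, let $\Pi_y$ have density $1+\eta\langle\theta,y\rangle$. The posterior given any $U$ is $\Pi_{\mathbb E[Y\mid U]}$, and

$$
\|\Pi_y-\Pi_{y'}\|=\chi|y-y'|,\qquad\chi=\tfrac\eta2\,\mathbb E|\Theta_1|.
$$

For fixed $\rho\in(0,1)$, the cap probability $\gamma(\rho)=\mathbb P\{Y_1>\rho\}$ equals $(1-\rho^2)^{m/2}e^{o(m)}$. Put

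$$
K=\lceil m/\gamma(\rho_0)\rceil,\qquad N=\lfloor1/(m^2\gamma(\rho_1))\rfloor.
$$

Then $N\ge2^{cm}K$ for large $m$.

**The task is known first.** Draw $K$ independent uniform points on the sphere, and let $Y'$ be the one nearest to $Y$. By orthogonal invariance, $Y'$ is uniform and $\mathbb E[Y\mid Y']=\rho Y'$, where

$$
\rho=\mathbb E\langle Y,Y'\rangle\ge\rho_0-2e^{-m}.
$$

For any task, the Bayes risk $\phi(y)$ at the belief $\Pi_y$ is $\chi$-Lipschitz. Averaged over codebooks, the regret of the nearest-point index is at most

$$
\mathbb E\phi(\rho Y')-\mathbb E\phi(Y)=\mathbb E[\phi(\rho Y')-\phi(Y')]\le\chi(1-\rho).
$$

For each task, some codebook does at least this well. Hence

$$
V(K)\le\chi\,(1-\rho_0+2e^{-m}).
\tag{16}
$$

**The memory is fixed first.** Let $A$ be any $N$-state code, and put $y_a=\mathbb E[Y\mid A=a]$. Call a state *heavy* if its probability is at least $1/(mN)$. The other states have total probability at most $1/m$. For a heavy state, testing in the direction of $y_a$ gives

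$$
|y_a|\le\rho_1+mN\gamma(\rho_1)\le\rho_1+1/m.
$$

On the sphere, define

$$
h(w)=\max\Big\{0,\ \max_{a\text{ heavy}}\langle w,y_a\rangle\Big\}\in[0,1].
$$

Outside a union of at most $N$ caps of probability $\gamma(\rho_1)$, we have $h\le\rho_1(\rho_1+1/m)$. Therefore $\mathbb Eh(Y)\le\rho_1^2+2/m$.

Offer each action $w\in S^{m-1}$ with payoff $\frac12\operatorname{sign}\langle w,\theta\rangle-\chi h(w)$. Its expected payoff under $\Pi_y$ is $\chi[\langle w,y\rangle-h(w)]$. With full evidence, the choice $w=Y$ earns $\chi[1-\mathbb Eh(Y)]$. With the code, every action earns at most zero at a heavy state and at most $\chi$ at any other state.

Restricting the actions to a fine finite net loses arbitrarily little under full evidence and cannot help the code. The payoffs lie in an interval of length at most $1+\eta$. Rescaling them to losses in $[0,1]$ gives

$$
\Delta(A)\ge\frac\chi{1+\eta}\Big(\lambda'(1-\rho_0)-\frac3m\Big).
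$$

Since $\lambda'>\lambda(1+\eta)$, this exceeds $\lambda$ times the right side of (16) for large $m$. This proves Theorem 2. ∎

## E. A restricted family with unbounded overhead

We use the point–line grid of Elekes [21]. Let $(a,b)$ be uniform on $[q]\times[q^2]$, and put $X=(a,b,a^2,ab,b^2)$. The line $j=ai+b$ contains exactly $q$ points of the grid $\Gamma=[q]\times[2q^2]$. Each grid point lies on at most $q$ of the $q^3$ lines.

The action $(i,j)\in\Gamma$ has loss $(j-ai-b)^2$. This is affine in $X$, zero on the line, and at least one off it. A further action, abstention, has loss $\frac12$. For $F\subset\Gamma$ with $|F|\le\varepsilon q^3$, let $-f_F$ be the minimum loss when the points of $F$ are forbidden. Let $\mathcal G$ be the convex hull of the functions $f_F$.

**The task is known first.** Draw $\lceil2q^2\ln(1/\varepsilon)\rceil$ independent uniform grid points. Retain the index of the first one on the line, or a failure symbol if there is none. Failure has probability at most $\varepsilon$.

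Given success, the selected point is uniform on a uniform line. It therefore lies in $F$ with probability at most $|F|/q^3\le\varepsilon$. Play that point when it is available and allowed, and abstain otherwise. The expected loss is at most $\varepsilon$.

Gaps are linear in $f$, so every $f\in\mathcal G$ has gap at most $\varepsilon$ on average over the draws. For each $f$, some fixed draw achieves this bound.

**The memory is fixed first.** Consider a code with $N\le\varepsilon q^3/2$ states. A state whose posterior gives some line probability above $\frac18$ has probability at most $8/q^3$. Such states have total probability at most $4\varepsilon$.

At any other state, at most two grid points lie on the line with posterior probability above $\frac12$. Indeed, two distinct points share at most one line, so three such events would have a union of probability above $\frac32-\frac38>1$.

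Let $F$ consist of all these points. Then $|F|\le2N\le\varepsilon q^3$. At each of these states, every allowed action has expected loss at least $\frac12$. The code therefore has risk at least $\frac12-2\varepsilon$.

With full evidence, one can choose a uniform point on the line and abstain if it is forbidden. This has risk at most $\varepsilon/2$. Hence $G_{f_F}\ge\frac12-3\varepsilon$, which proves Proposition 6. ∎
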